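# Memory Capacity at a Guaranteed Attractive Radius of Neural Networks with and without Self-Feedback Connections

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we ask how many stable states of an $n$-element threshold network can have their attractive radius guaranteed by the estimate $\rho$ of Zhang, Zhang, and Wu. The condition $\rho\ge1$ means that every single error is corrected in one step. We show that the largest number of such states is $2^n/n^{7/2}$, up to a power of $\ln n$. If self-feedback is forbidden, or if a fixed radius $r\ge2$ is required, the number falls to $2^n/n^{\Theta(\ln n)}$. Networks attaining these bounds are built from integer checksums. Then, it is proved that every network of comparable capacity conceals a checksum of low dimension. The exponent $7/2$ is obtained from the geometry of lattice polytopes. Finally, the results are compared with earlier constructions.**

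## I. Introduction

A stable state of an associative memory is useful when the states near it are attracted to it. Zhang, Zhang, and Wu [1] attach to each stable state a number $\rho$, computed by sorting the weights, and prove that the attractive radius is at least $\rho$. Their learning algorithms determine the weights between different elements by programming, and leave the self-feedback weight $w_{ii}$ as a free parameter. This suggests the following problem.

If the training samples may be chosen freely, how many of them can have $\rho\ge r$ in one network, and does the answer depend on self-feedback?

Let $M(n,r)$ be the largest possible number, and let $M_0(n,r)$ be the same number when all $w_{ii}=0$. Many networks with large sets of attracting states have been constructed (see [2]–[4]), but each stores an exponentially small fraction of the $2^n$ states. In the other direction, sphere packing gives $M(n,r)=O(2^n/n^r)$ for fixed $r$. We know of no sharper published bound.

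We prove that

$$
M(n,1)=\frac{2^n}{n^{7/2+o(1)}},\qquad M_0(n,1)=\frac{2^n}{n^{\Theta(\ln n)}},\qquad M(n,r)=\frac{2^n}{n^{\Theta(\ln n)}}\quad(r\ge2\text{ fixed}).
$$

Thus self-feedback raises the capacity at radius one by more than any power of $n$. The upper bounds allow arbitrary real weights, with no assumption of symmetry.

The main step is a structure theorem for networks of large capacity. We combine it with the inverse Littlewood–Offord theorem of Nguyen and Vu [5], Andrews' theorem on lattice polytopes [6], and Alon's rank argument [7]. The first two tools were used together by Grebennikov and Kwan [8] to bound the probability that a random signed sum lands in a set in convex position. In our problem, the summands themselves are in convex position.

## II. Capacity Problem

### A. Capacity Problem

The network operates synchronously on $\{-1,1\}^n$ by $x(t+1)=F(x(t))$, where

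$$
F_i(x)=\sigma\Big(\sum_{j=1}^n w_{ij}x_j-\theta_i\Big),\qquad \sigma(z)=\begin{cases}1,&z\ge0\\-1,&z<0.\end{cases} \tag{1}
$$

The argument of $\sigma$ is called the field of element $i$. The Hamming distance is denoted by $H$.

*Definition [1]:* Let $s$ be a stable state, that is, $F(s)=s$. Let $d(s,i)$ be the largest $p\le n$ such that $F_i(x)=s_i$ whenever $H(x,s)\le p$. Sort these numbers as $d_1\le\cdots\le d_n$. Then $\rho(s)$ is the largest $r\ge0$ such that $d_j\ge j$ for all $j\le r$.

Suppose that $\rho(s)\ge r$. For each $1\le p\le r$, at most $p-1$ elements have $d(s,i)<p$. Hence a state at distance $p$ from $s$ moves closer to $s$, which is the guarantee proved in [1]. Correction of any $r$ errors in one step implies $\rho(s)\ge r$, and for $r=1$ the two conditions are equivalent.

Throughout, $n$ is sufficiently large, and $c,C$ are positive constants, absolute unless stated otherwise. The Euclidean norm is $|\cdot|$. In $\mathbf P$ and $\mathbf E$, the vector $x$ is uniform on $\{-1,1\}^n$.

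### B. Checksum Networks

Given $v_1,\dots,v_n,\omega\in\mathbb Z^\ell$, let

$$
K_\omega=\Big\{s\in\{-1,1\}^n:\ \sum_j s_jv_j=\omega\Big\}.
$$

The idea of designing a memory from linear constraints on its samples appears in [9] and [10]. We use it in the following form.

*Lemma 1:* Suppose that $u_1,\dots,u_n\in\mathbb R^\ell$ satisfy $\langle u_i,v_i\rangle=b_i$ and $|\langle u_i,v_j\rangle|\le a_i$ for $j\ne i$. If $b_i>(2r-1)a_i$ for all $i$, then some network corrects any $r$ or fewer errors in any state of $K_\omega$ in one step. If $b_i>2ra_i$ for all $i$, then no self-feedback is needed.

*Proof:* Give element $i$ the field

$$
f_i(x)=(b_i+w_{ii})x_i-\Big\langle u_i,\sum_jx_jv_j-\omega\Big\rangle .
$$

The coefficient of $x_i$ is indeed $w_{ii}$. If $x$ differs from $s\in K_\omega$ on a set $X$ with $|X|\le r$, then $\sum_jx_jv_j-\omega=-2\sum_{j\in X}s_jv_j$. Therefore,

$$
s_if_i(x)\ge\begin{cases}b_i+w_{ii}-2ra_i,&i\notin X\\ b_i-w_{ii}-2(r-1)a_i,&i\in X.\end{cases}
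$$

Both bounds are positive if we take $w_{ii}=a_i$ under the first hypothesis, or $w_{ii}=0$ under the second. ∎

### C. The Capacity of Checksum Networks

*Theorem 1:* We have $M(n,1)\ge c\,2^n/n^{7/2}$. For $1\le r\le\sqrt n$,

$$
\ln\frac{2^n}{M_0(n,r)}\le Cr^2\ln^2n\cdot\min\Big\{1,\frac{\ln n}{\ln^2(2r)}\Big\}. \tag{2}
$$

*Proof:* Let $q=\lceil\sqrt n\rceil$, and choose distinct points $p_1,\dots,p_n$ of $\{1,\dots,q\}^2$. Define vectors in $\mathbb Z^3$ by

$$
v_j=(p_j,\ 2q^2-|p_j|^2),\qquad u_i=(2p_i,\ 1).
$$

Then

$$
\langle u_i,v_j\rangle=2q^2+|p_i|^2-|p_i-p_j|^2 .
$$

This is positive and has its unique maximum at $j=i$, so Lemma 1 applies with $r=1$.

The coordinates of $\sum_jx_jv_j$ have mean zero and standard deviations $O(n)$, $O(n)$, and $O(n^{3/2})$. By Chebyshev's inequality, half of all states have their checksum in a box containing $O(n^{7/2})$ integer points. Hence some $K_\omega$ has the required size.

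For (2), take $u_j=v_j$ and use either of two families.

1) Choose the $v_j$ at random from $\{-1,1\}^\ell$, where $\ell=\lceil16r^2\ln n\rceil$. By Hoeffding's inequality, with positive probability $|\langle v_i,v_j\rangle|<\ell/(2r)$ for all $i\ne j$.
2) Let $t=\lceil\ln n/\ln(2r)\rceil$, and choose a prime $q$ with $2rt<q\le4rt$. As in [11], let the $v_j$ be the indicator vectors of the graphs of $n$ distinct polynomials over $\mathbb F_q$ of degree less than $t$. Then $\ell=q^2$, $b_i=q$, and we may take $a_i=t$.

In both cases $b_i>2ra_i$, and there are at most $(2n+1)^\ell$ checksums. The largest $K_\omega$ gives (2). ∎

For example, let $n=4$ and $\omega=0$. The first construction gives the vectors $(1,1,6)$, $(1,2,3)$, $(2,1,3)$, $(2,2,0)$, and $s=(1,-1,-1,1)\in K_0$. The first element has weights $(9,-9,-9,-8)$ and threshold zero. Its field is $19$ at $s$, and is $1,1,1,35$ at the four neighbors of $s$. If its self-feedback is removed, an error in the second coordinate makes its field negative.

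## III. The Structure of Networks with Large Capacity

We now prove an approximate converse of Lemma 1. In this section, assume that

$$
\ln n\le k\le n^{1/25},\qquad 1\le r\le k. \tag{3}
$$

A network is given, together with a set $K$ of stable states and a set $I_0$ of elements such that

$$
|K|\ge2^ne^{-k},\qquad |I_0|\ge0.9n,\qquad d(s,i)\ge r\quad(s\in K,\ i\in I_0). \tag{4}
$$

Put $g=2r$ if all $w_{ii}=0$, and $g=2r-1$ otherwise. Lowering the thresholds slightly does not change $F$, so we may assume that no field vanishes on the cube.

### A. Normalization

For $i\in I_0$, let $S_i$ index the $T=\lceil32k\rceil$ largest numbers $|w_{ij}|$ with $j\ne i$, and let $a_i$ be the smallest of these numbers. Define

$$
h_i(x)=\sum_{j\ne i}w_{ij}x_j-\theta_i,\qquad y_i(x)=ga_ix_i-h_i(x)=\langle B_i,x\rangle+\theta_i .
$$

The coefficient vector $B_i$ satisfies

$$
B_{ii}=ga_i,\qquad |B_{ij}|\le a_i\quad(j\notin S_i\cup\{i\}). \tag{5}
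$$

*Lemma 2:* After deleting at most $2^ne^{-k}/2$ states from $K$, we have $s_iy_i(s)<0$ for all $s\in K$ and $i\in I_0$.

*Proof:* Call $j\in S_i$ aligned at $s$ if $s_iw_{ij}s_j=|w_{ij}|$. At a uniform state, these events are independent as $j$ varies, and each has probability at least $1/2$. The probability that some $S_i$ has fewer than $T/4$ aligned indices is thus at most $ne^{-T/8}\le e^{-k}/2$. Delete all such states.

At a remaining state, each $S_i$ has at least $r$ aligned indices. Flip $r$ of them, or flip $r-1$ of them together with coordinate $i$. Since $d(s,i)\ge r$, we obtain, respectively,

$$
s_ih_i(s)+w_{ii}>2ra_i,\qquad s_ih_i(s)-w_{ii}>2(r-1)a_i .
$$

Their average gives $s_ih_i(s)>(2r-1)a_i$. When $w_{ii}=0$, the first gives $s_ih_i(s)>2ra_i$. ∎

From now on, $K$ denotes the remaining set. We need the following small ball inequality of Latała *et al.*, stated in [12, Corollary 2.4]. There is an absolute $c_0>0$ such that, for every matrix $A$ with $D$ orthonormal rows and every vector $z$,

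$$
\mathbf P\big(|Ax-z|<\sqrt D/2\big)\le2e^{-c_0D}. \tag{6}
$$

Fix an integer $D=\Theta(k)$ with $2e^{-c_0D}<e^{-k}/4$, and let $\delta=1/(2D)$.

Multiplying the weights and threshold of an element by a positive number does not change $F$. Since $|y_i|>0$ on $K$, we may arrange that its $\lceil\delta|K|\rceil$th largest value on $K$ is one. Thus

$$
\#\{s\in K:|y_i(s)|>1\}\le\delta|K|\le\#\{s\in K:|y_i(s)|\ge1\}. \tag{7}
$$

### B. Approximation by a Few Elements

We select rows by the maximal-volume principle (see [13]).

*Lemma 3:* There is $R\subset I_0$ with $|R|<D$ such that the matrix $V$ with rows $B_p$, $p\in R$, and the vector $\theta_R=(\theta_p)_{p\in R}$ satisfy

$$
\mathbf P\big(|Vx+\theta_R|\le\sqrt D\big)\ge e^{-k}/4. \tag{8}
$$

Moreover, for every $i\in I_0$ there are vectors $\lambda_i,E_i$ with

$$
B_i=V^T\lambda_i+E_i,\qquad|\lambda_i|\le\sqrt D,\qquad|E_i|\le3\sqrt D. \tag{9}
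$$

*Proof:* Let $\operatorname{vol}(R)$ be the $|R|$-dimensional volume of the parallelepiped spanned by the $B_p$, $p\in R$, with $\operatorname{vol}(\emptyset)=1$. Among sets of size at most $D$, choose $R$ maximizing $\operatorname{vol}(R)/(3\sqrt D)^{|R|}$.

By (7), at least half of $K$ satisfies $|y_p|\le1$ for all $p\in R$. This proves (8).

Deleting a row cannot increase the maximized quantity. Hence each row of $V$ has distance at least $3\sqrt D$ from the span of the others. The diagonal entries of $(VV^T)^{-1}$ are the inverse squares of these distances, so $\operatorname{tr}(VV^T)^{-1}\le1/9$. Therefore $(VV^T)^{-1/2}$ has operator norm at most $1/3$. If $|R|=D$, then (8) contradicts (6) for $A=(VV^T)^{-1/2}V$. Thus $|R|<D$.

Let $V^T\lambda_i$ be the orthogonal projection of $B_i$ onto the row space. For $i\in R$, (9) is immediate. For $i\notin R$, adjoining $B_i$ multiplies the volume by $|E_i|$, so $|E_i|\le3\sqrt D$. Replacing $B_p$ by $B_i$ multiplies it by at least $|\lambda_{ip}|$, so $|\lambda_{ip}|\le1$. ∎

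The next lemma supplies a strict gap between the diagonal and the other entries of the approximation.

*Lemma 4:* We have $E_{ii}\le-\delta/4$ for all but at most $n/10$ indices $i\in I_0$.

*Proof:* Suppose that $J=\{i\in I_0:E_{ii}>-\delta/4\}$ has more than $n/10$ members. Let $\phi(z)=\max(-1,\min(1,z))$, and put

$$
Z(x)=-\sum_{i\in J}x_i\,\phi\big(y_i(x)-E_{ii}x_i\big).
$$

For $s\in K$, Lemma 2 shows that the contribution of $i$ is

$$
\phi\big(|y_i(s)|+E_{ii}\big)\ge\min(|y_i(s)|,1)-\delta/4 .
$$

By (7), the mean of $Z$ on $K$ is at least $3\delta|J|/4$. Since $Z\le|J|$, at least a fraction $\delta/4$ of $K$ has $Z\ge\delta|J|/2$. Consequently,

$$
\mathbf P(Z\ge\delta n/20)\ge\delta e^{-k}/8. \tag{10}
$$

We now bound this probability from above. For a fixed $\tau\in\mathbb R^J$, let

$$
Z_\tau(x)=-\sum_{i\in J}x_i\phi_i(x),\qquad\phi_i(x)=\phi\Big(\tau_i+\sum_{j\ne i}E_{ij}x_j\Big).
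$$

Write $x^j$ for $x$ with coordinate $j$ flipped. Then $|Z_\tau(x)-Z_\tau(x^j)|\le2\Delta_j$, where

$$
\Delta_j=1+\sum_{i\in J}|E_{ij}|,\qquad \Delta:=\sum_j\Delta_j\le n+3n^{3/2}\sqrt D .
$$

We apply Chatterjee's exchangeable pair argument [14]. The function $\phi_i$ does not depend on $x_i$, and $|e^a-e^b|\le|a-b|(e^a+e^b)/2$. Thus, for $t\ge0$,

$$
\mathbf E\,Z_\tau e^{tZ_\tau}=-\frac12\sum_{i\in J}\mathbf E\,x_i\phi_i(x)\big(e^{tZ_\tau(x)}-e^{tZ_\tau(x^i)}\big)\le t\Delta\,\mathbf E\,e^{tZ_\tau}.
$$

Integration gives $\mathbf E\,e^{tZ_\tau}\le e^{t^2\Delta/2}$. Hence $\mathbf P(Z_\tau\ge z)\le e^{-z^2/(2\Delta)}$ for $z>0$.

By (9), $Z(x)=Z_{\tau(x)}(x)$, where $\tau_i(x)=\langle\lambda_i,Vx\rangle+\theta_i$. Truncating each $\tau_i(x)$ to $[-n,n]$ does not change this value, since $\sum_j|E_{ij}|\le n-1$. Rounding each down to a multiple of $1/n$ then changes it by at most one.

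The rounded vector is determined by the position of $Vx$ relative to at most $3n^3$ half-spaces in dimension less than $D$. It therefore has at most $n^{4D}$ possible values. A union bound gives

$$
\mathbf P(Z\ge\delta n/20)\le n^{4D}\exp\Big(-\frac{(\delta n/40)^2}{2\Delta}\Big)\le\exp\big(Ck\ln n-c\sqrt n/k^{5/2}\big).
$$

Since $k\le n^{1/25}$, this contradicts (10). ∎

### C. The Dimension of the Checksum

Let $V_j$ be the $j$th column of $V$. We reduce the dimension by a further factor of order $\ln n$, using the Fourier method of Halász [15].

*Lemma 5:* There is a subspace of dimension $\ell\le10k/\ln n$ such that all but at most $n/10$ columns of $V$ are within distance $\eta=n^{-1/4}$ of it.

*Proof:* Let $\ell_0=\lceil10k/\ln n\rceil$ and $N=\lceil n/(10\ell_0)\rceil$. Call a list of columns a chain if each has distance greater than $\eta$ from the span of its predecessors. Suppose that there are $N$ disjoint chains of length $\ell_0$.

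Let $\xi$ be a centered Gaussian vector in $\mathbb R^R$ with independent coordinates of variance $1/D$. The Gaussian characteristic function and Hölder's inequality give

$$
\begin{aligned}
e^{-1/2}\,\mathbf P\big(|Vx+\theta_R|\le\sqrt D\big)&\le\mathbf E\,e^{-|Vx+\theta_R|^2/(2D)}\le\mathbf E_\xi\prod_{j=1}^n|\cos\langle\xi,V_j\rangle|\\
&\le\max_G\ \mathbf E_\xi\prod_{j\in G}|\cos\langle\xi,V_j\rangle|^N ,
\end{aligned}
$$

where $G$ runs over the $N$ chains.

Conditioned on its predecessors in a chain, $\langle\xi,V_j\rangle$ is Gaussian with standard deviation at least $\eta/\sqrt D$. Its density modulo $\pi$ is therefore at most $C\sqrt D/\eta$. Also $\int_0^\pi|\cos z|^Ndz\le C/\sqrt N$. The last expectation is thus at most

$$
\Big(\frac{C\sqrt D}{\eta\sqrt N}\Big)^{\ell_0}\le(Ckn^{-1/4})^{\ell_0}\le n^{-\ell_0/5}\le e^{-2k},
$$

contrary to (8).

A maximal family of disjoint chains of length $\ell_0$ therefore uses fewer than $n/10$ columns. Take a maximal chain among the other columns. Its length is less than $\ell_0$, and its span is the required subspace. ∎

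Combining these lemmas gives the converse.

*Theorem 2:* Under (3) and (4), there are a dimension $\ell\le10k/\ln n$, vectors $v_1,\dots,v_n,\omega\in\mathbb R^\ell$, a set $I$ of at least $n/2$ elements, and vectors $u_i\in\mathbb R^\ell$ with $|u_i|\le k^6$ for $i\in I$, such that the following hold.

1) $\mathbf P\big(|\sum_jx_jv_j-\omega|\le1\big)\ge e^{-k}/4$.
2) For each $i\in I$, all but at most $k^6$ indices $j\in I$ satisfy

$$
\langle u_i,v_i\rangle\ge1+g\,|\langle u_i,v_j\rangle|. \tag{11}
$$

*Proof:* Obtain $I$ from $I_0$ by deleting the exceptional indices of Lemmas 4 and 5. Put $L_{ij}=\langle\lambda_i,V_j\rangle=B_{ij}-E_{ij}$.

Let $i\in I$. By (5) and Lemma 4, $L_{ii}\ge ga_i+\delta/4$. By (9), at most $(24g\sqrt D/\delta)^2=O(k^5)$ indices $j$ have $|E_{ij}|>\delta/(8g)$. Outside these indices and $S_i\cup\{i\}$, (5) gives

$$
L_{ii}\ge g|L_{ij}|+\delta/8 .
$$

The number of exceptions is at most $k^6$.

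Let $P$ be the orthogonal projection onto the subspace of Lemma 5, which we identify with $\mathbb R^\ell$. Set

$$
v_j=\frac{PV_j}{\sqrt D},\qquad\omega=-\frac{P\theta_R}{\sqrt D},\qquad u_i=\frac{16\sqrt D}{\delta}P\lambda_i .
$$

Property 1) follows from (8), and $|u_i|\le32D^2\le k^6$. For $i,j\in I$, the number $\delta\langle u_i,v_j\rangle/16$ differs from $L_{ij}$ by at most $\eta\sqrt D$. By (3), $(g+1)\eta\sqrt D\le\delta/16$, and (11) follows. ∎

We shall remove the exceptions in (11) by Turán's theorem. If each of $m$ indices has at most $\Gamma$ exceptions, the graph of exceptional pairs has average degree at most $2\Gamma$. Hence some $m/(2\Gamma+1)$ or more indices contain no exceptional pair of distinct indices.

## IV. Estimating the Capacity

### A. Radius One with Self-Feedback

When $g=1$, inequality (11) puts many of the $v_j$ in convex position. We show that this limits the probability of any one checksum. Two published results are needed.

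*Inverse Theorem [5, Theorems 2.1 and 2.4]:* Fix $A>0$ and $0<\epsilon<1$. Suppose that a uniformly signed sum of $m$ elements of a torsion-free abelian group takes some value with probability $p\ge m^{-A}$. Then all but at most $\epsilon m$ of the elements, counted with multiplicity, lie in a proper symmetric progression $Q$ of rank $t=O_{A,\epsilon}(1)$, with

$$
|Q|=O_{A,\epsilon}(p^{-1}m^{-t/2}).
$$

Here $Q$ is the image of the integer points of an origin-symmetric box in $\mathbb R^t$ under a homomorphism from $\mathbb Z^t$ that is injective on those points.

*Andrews' Theorem [6]:* A full-dimensional lattice polytope in $\mathbb R^m$, $m\ge2$, with $N$ vertices has volume at least $c_mN^{(m+1)/(m-1)}$.

We also use an elementary covering bound. If $\Omega$ is an origin-symmetric convex body in $\mathbb R^t$, $\Lambda$ is a lattice, and $b\ge1$, then

$$
|b\Omega\cap\Lambda|\le(4b+1)^t\,|\Omega\cap\Lambda|. \tag{12}
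$$

Indeed, $b\Omega$ is covered by at most $(4b+1)^t$ translates of $\Omega/2$, and differences of points in one translate lie in $\Omega$.

*Lemma 6:* Fix $\ell\ge1$, and let $\ln n\le\Gamma\le n^{1/4}$. Let $v_1,\dots,v_n\in\mathbb R^\ell$, and let $I$ contain at least $n/2$ indices. Suppose that for each $i\in I$ there is $u_i$ with $|u_i|\le\Gamma$ and $\langle u_i,v_i-v_j\rangle\ge1$ for all but at most $\Gamma$ indices $j\in I$. Then, for every $\omega$,

$$
\beta:=\mathbf P\Big(\Big|\sum_jx_jv_j-\omega\Big|\le1\Big)\le C_\ell\,\Gamma^{2\ell+3}n^{-7/2}.
$$

*Proof:* Constants in this proof may depend on $\ell$. We may assume that $\beta\ge n^{-7/2}$.

*1) Passing to a lattice.* Let $\bar v_j$ be an integer point nearest to $\sqrt n\,v_j$. To these $n$ vectors, append $n$ copies of each of the $\ell$ unit vectors. Apply Hoeffding's inequality to the rounding errors and to the appended vectors. With probability at least $\beta/2$, the signed sum of the whole list is within $3\sqrt n\ln n$ of $\sqrt n\,\omega$ in every coordinate. Some value therefore has probability at least $c\beta(\sqrt n\ln n)^{-\ell}$.

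Apply the Inverse Theorem, allowing at most $n/4$ exceptions. The progression contains every unit vector, and contains $\bar v_j$ for at least $n/4$ indices in $I$. By Turán's theorem, among these we can choose a set $I'$ of $N\ge n/(12\Gamma)$ indices with no exceptional pair.

We now have a lattice $\Lambda$ of rank $t=O(1)$, an origin-symmetric convex body $\Omega$, and a linear map $\Phi$ taking $\Lambda$ into $\mathbb Z^\ell$, with

$$
|\Omega\cap\Lambda|\le C\Gamma^\ell\beta^{-1}n^{(\ell-t)/2}. \tag{13}
$$

Choose preimages $z_j\in\Omega\cap\Lambda$ of $\bar v_j$, $j\in I'$, and preimages $e_1,\dots,e_\ell\in\Omega\cap\Lambda$ of the unit vectors. The linear functions $f_i(z)=\langle u_i,\Phi z\rangle/\sqrt n$, $i\in I'$, satisfy

$$
f_i(z_i)-f_i(z_j)\ge3/4\quad(i\ne j),\qquad|f_i(e_a)|\le\Gamma/\sqrt n .
$$

Put $q=\lfloor\sqrt n/(8\ell2^\ell\Gamma)\rfloor$.

*2) Removing short directions.* Suppose that $qe_a\notin\Omega$ for some $a$. By separation, there is a linear function $\psi$ with $|\psi|\le1$ on $\Omega$ and $\max_b|\psi(e_b)|>1/q$. Choose $a$ anew to attain this maximum, and replace each $f_i$ by

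$$
f_i-\frac{f_i(e_a)}{\psi(e_a)}\,\psi .
$$

This changes its values on $\Omega$ by at most $q|f_i(e_a)|$, and at most doubles $\max_b|f_i(e_b)|$.

The new functions vanish on $e_a$. Pass to the quotient by $\mathbb Re_a$, and delete coordinate $a$ of $\Phi$. The remaining $e_b$ still map to the unit vectors. Since $e_a\in\Omega$, every lattice point in the image of $\Omega$ has a preimage in $2\Omega\cap\Lambda$. By (12), the number of lattice points grows by at most a constant factor.

Repeat this operation as long as possible, which is at most $\ell$ times. Keep the same names for the resulting objects, and let $t'$ and $\ell'$ be the final rank and number of vectors $e_a$. Since $\ell'-t'=\ell-t$, (13) still holds with a larger constant. Moreover,

$$
qe_a\in\Omega,\qquad f_i(z_i)-f_i(z_j)\ge1/2\quad(i\ne j),\qquad|f_i(e_a)|\le2^\ell\Gamma/\sqrt n .
$$

*3) Passing to a sublattice.* Let $\Lambda'=\{z\in\Lambda:\Phi z\equiv0\pmod q\}$. The $q^{\ell'}$ vectors $\sum_ac_ae_a$, with integers $0\le c_a<q$, represent its cosets, and all lie in $\ell\Omega$. Subtract from each $z_j$ its representative, obtaining $z'_j\in\Lambda'\cap(\ell+1)\Omega$.

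This changes every $f_i(z_j)$ by at most $1/8$. Hence $f_i(z'_i)>f_i(z'_j)$ for $i\ne j$, and the $z'_j$ are the $N$ vertices of a lattice polytope $\Pi$.

The translates of $\Lambda'\cap(\Pi-\Pi)$ by the representatives are disjoint and lie in $(3\ell+2)\Omega$. By (12) and (13),

$$
|\Lambda'\cap(\Pi-\Pi)|\le Cq^{-\ell'}\Gamma^\ell\beta^{-1}n^{(\ell'-t')/2}\le C\Gamma^{2\ell}\beta^{-1}n^{-t'/2}. \tag{14}
$$

*4) Counting vertices.* Since $N\ge3$, the dimension $m$ of $\Pi$ satisfies $2\le m\le t'$. Measure volume in its affine hull, normalized by the lattice induced by $\Lambda'$. By averaging, some translate of $\Pi$ in this hull contains at least $\operatorname{vol}\Pi$ lattice points. Taking differences and applying Andrews' Theorem, we get

$$
|\Lambda'\cap(\Pi-\Pi)|\ge\operatorname{vol}\Pi\ge cN^{(m+1)/(m-1)}\ge c\,\Gamma^{-3}n^{(t'+1)/(t'-1)} .
$$

Together with (14), this gives

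$$
\beta\le C\Gamma^{2\ell+3}\,n^{-\left(\frac{t'}2+\frac{t'+1}{t'-1}\right)} .
$$

The expression in parentheses equals $4$, $7/2$, and $11/3$ for $t'=2,3,4$, and exceeds $7/2$ for $t'\ge5$. ∎

The minimum occurs in dimension three, the dimension of the first construction in Theorem 1.

*Theorem 3:* For sufficiently large $n$,

$$
c\,\frac{2^n}{n^{7/2}}\le M(n,1)\le\frac{2^n}{n^{7/2}}(\ln n)^C .
$$

*Proof:* The lower bound is in Theorem 1. Write $M(n,1)=2^ne^{-k}$. Sphere packing and the lower bound give $\ln n\le k\le4\ln n$.

Apply Theorem 2 to an optimal network, with $r=1$ and $I_0=\{1,\dots,n\}$. We obtain $\ell\le40$, and (11) forces $\ell\ge1$. Lemma 6 with $\Gamma=k^6$ gives $e^{-k}\le(\ln n)^Cn^{-7/2}$. ∎

### B. Larger Radii and Networks without Self-Feedback

In all remaining cases $g\ge2$. Inequality (11) then forces the dimension of the checksum to grow with $n$.

*Theorem 4:* Let $r\le n^{1/60}$. Let $M^*$ be either $M_0(n,r)$ with $r\ge1$, or $M(n,r)$ with $r\ge2$. Then

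$$
c\,\frac{r^2\ln^2n}{\ln(2r)}\le\ln\frac{2^n}{M^*}\le Cr^2\ln^2n\cdot\min\Big\{1,\frac{\ln n}{\ln^2(2r)}\Big\}. \tag{15}
$$

In particular, $\ln(2^n/M^*)$ is $\Theta(\ln^2n)$ for fixed $r$. It is $\Theta(r^2\ln n)$ for $r=\lfloor n^\epsilon\rfloor$, with $0<\epsilon\le1/60$ fixed.

*Proof:* The right inequality follows from (2), since $M\ge M_0$.

For the left inequality, take an optimal network. Every state with $\rho\ge r$ has $d(s,i)\ge r$ outside some set of $r-1$ elements. At least $M^*/n^r$ states share this set. Hence (4) holds with

$$
k=\ln(2^n/M^*)+r\ln n .
$$

The right inequality of (15) shows that (3) also holds.

By Theorem 2 and Turán's theorem, there are at least $\sqrt n$ indices for which (11) holds whenever $i\ne j$. On these indices, the matrix

$$
G_{ij}=\frac{\langle u_i,v_j\rangle}{\langle u_i,v_i\rangle}
$$

has rank at most $\ell$, unit diagonal, and off-diagonal entries of absolute value at most $1/g$.

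We apply Alon's argument [7]. Let $p=\lfloor\ln n/(4\ln g)\rfloor\ge4$, and take a principal submatrix of order $t=g^{2p}\le\sqrt n$. Raise each entry to the power $p$. The resulting matrix has trace $t$, and the sum of its squared entries is at most $2t$. Its rank is therefore at least $t^2/(2t)=t/2$.

On the other hand, expanding the $p$th power of an inner product in $\mathbb R^\ell$ bounds this rank by $\binom{\ell+p-1}{p}$. Thus

$$
\frac{g^{2p}}2\le\Big(\frac{e(\ell+p)}p\Big)^p,\qquad\text{so}\qquad\frac\ell p\ge0.3g^2-1\ge\frac{g^2}{20}.
$$

Since $r\le g\le2r$, we have $\ell\ge cr^2\ln n/\ln(2r)$. Therefore

$$
k\ge\frac{\ell\ln n}{10}\ge c\,\frac{r^2\ln^2n}{\ln(2r)} .
$$

The term $r\ln n$ in $k$ is of smaller order, uniformly in $r$. This proves (15). ∎

The networks of Theorem 1 correct their errors in one step. Hence Theorems 3 and 4 remain true if $\rho\ge r$ is replaced by one-step correction of $r$ errors.

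## V. Comparison with Other Networks

We compare the number of stable states and the errors corrected. The networks of [2]–[4] were designed to tolerate many errors, whereas ours maximize the number of states at a small radius.

*Majority Blocks:*

- Blocks of $2r+1$ equal coordinates give $2^{\lfloor n/(2r+1)\rfloor}$ states.
- Any $r$ errors are corrected in one step.

*Clique Networks [2]:*

- There are $2^{\Theta(\sqrt n)}$ stored states.
- Any set of up to $c\sqrt n$ errors is corrected in one step.

*Networks of Fiete, Schwab, and Tran [3]:*

- There are $2^{\Theta(n/\ln n)}$ stored states.
- Independent random errors of constant rate are corrected with high probability.

*Expander Networks [4]:*

- There are $2^{cn}$ stored states, for a constant $c<1$.
- A linear number of errors is corrected by iterated updates.

*Checksum Networks with Self-Feedback:*

- There are at least $c\,2^n/n^{7/2}$ stored states, and any one error is corrected in one step.
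- No network improves this number by more than a power of $\ln n$.

*Checksum Networks without Self-Feedback:*

- For fixed $r$, there are $2^n/n^{O(\ln n)}$ stored states, and any $r$ errors are corrected in one step.
- The weights are symmetric. Asymmetric weights cannot improve the order of the exponent, and for $r\ge2$ neither can self-feedback.

## VI. Conclusions

Correcting one error in one step of a threshold network costs $\frac72\log_2n+O(\ln\ln n)$ bits of redundancy, compared with about $\log_2n$ bits for a Hamming code. The cost rises to $\Theta(\ln^2n)$ bits if self-feedback is removed or if a radius of two is to be guaranteed by $\rho$. With self-feedback and one error, it suffices for the checksum vectors and their negatives to be in convex position. In the other cases, the checksum needs at least $c\ln n$ dimensions, each costing order $\ln n$ bits.

The logarithmic factor in Theorem 3 is not determined. For intermediate radii, the two sides of (15) differ by a factor of at most $O(\sqrt{\ln n})$. The upper bounds concern the estimate $\rho$, and do not apply to attraction over several steps that this estimate fails to detect.
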